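# EXISTENCE AND SENSITIVITY FOR GENERAL VARIATIONAL INEQUALITIES: SOLIDS OF REVOLUTION AND WELL-FOUNDED TREES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We ask on which closed convex sets the general variational inequality has a solution for every pair of strongly monotone Lipschitz operators, when no relation between their constants is assumed. The setting is a separable real Hilbert space of dimension at least two. Apart from the whole space, such sets are bounded. All these problems are well posed on a proper subset exactly when it is a Hausdorff limit of bounded convex solids of revolution with finite-dimensional axes. In infinite dimensions, existence alone behaves quite differently. To each tree of finite sequences we attach an explicit convex body, on which all the problems are solvable if and only if the tree has no infinite branch. Consequently no Borel condition on the set characterizes solvability.

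**Key words:** General variational inequalities, Existence, Sensitivity analysis, Projection method, Solids of revolution, Well-founded trees.

**AMS (MOS) subject classifications:** 47J20, 49J40, 49K40, 52A07, 03E15.

## 1. INTRODUCTION

The classical variational inequality with a strongly monotone Lipschitz operator is uniquely solvable on every closed convex set. The general variational inequality of Noor [13] involves two operators $T$ and $g$. In [14, Theorem 3.1], unique solvability is stated for all strongly monotone Lipschitz $T$ and $g$, but the proof ends with a further inequality between their constants. Some such restriction is needed. It is then natural to keep the hypotheses on the operators exactly as stated, and to ask for which convex sets the existence assertion is true.

The existence theorems known to us restrict the operators or the dimension. They use monotonicity of the pair [2], [10], degree theory in finite dimensions [16], or compactness and continuity conditions [1]; see also the survey [15], and [6] for the case $g=I$. For compact sets, existence follows from Hartman and Stampacchia [5]. The closest results on the role of the set come from fixed point theory. Klee [9] showed that a convex set in a Banach space has the fixed point property for continuous maps only if it is compact, and Lin and Sternfeld [11] proved the same for Lipschitz maps. One might expect compactness to be the answer here too.

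It is not. Existence holds on the ball of an infinite-dimensional space, and on every bounded convex solid of revolution with a finite-dimensional axis. We prove that the Hausdorff limits of these solids are the only proper subsets on which all the problems are well posed. Our main result concerns existence without stability. We perturb a truncated paraboloid by bumps arranged along a tree, and show that a pair without a solution exists precisely when the tree has an infinite branch. Thus, in contrast with the theorems of Klee and Lin–Sternfeld, the solvable sets admit no Borel description.

We use Minty's parametrization [12] and the $(S)_+$ method of Browder [4]. The shift along a branch adapts the fixed point free maps of Kakutani [7] and Lin and Sternfeld [11]. Coding by trees is a standard way of proving that a class is not Borel; see Kechris [8] and Bossard [3].

Section 2 contains the formulation and a lemma on projections. Existence theorems are proved in Section 3, and the well posed sets are determined in Section 4. Section 5 gives the construction from trees and its consequences.

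## 2. FORMULATION AND BASIC RESULTS

Throughout, $H$ is a separable real Hilbert space with $\dim H\ge2$, and $K$ is a nonempty closed convex subset. We write $P=P_K$ for the projection and $N_K(x)$ for the normal cone at $x\in K$.

An operator $A:H\to H$ is **admissible** if it is Lipschitz continuous and, for some $\alpha>0$,
$$\langle Au-Av,u-v\rangle\ge\alpha\|u-v\|^2\quad\text{for all }u,v\in H.$$
It is well known that such an operator is bijective and has an admissible inverse. Given admissible $T$ and $g$, we seek $u\in H$ such that
$$g(u)\in K,\qquad \langle Tu,y-g(u)\rangle\ge0\quad\text{for all }y\in K. \tag{2.1}$$
This says that $-Tu\in N_K(g(u))$. Equivalently, the residual
$$r(u)=\|g(u)-P[g(u)-Tu]\|$$
vanishes.

**Definition 2.1:** The set $K$ is called

- (a) **solvable**, if (2.1) has a solution for every admissible pair;
- (b) **approximately solvable**, if $\inf r=0$ for every admissible pair;
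- (c) **well posed**, if it is solvable and, for every admissible pair, each sequence with $r(u_n)\to0$ has a convergent subsequence.

The space $H$ itself is well posed, since then $r(u)=\|Tu\|$.

**Definition 2.2:** The set $K$ is a **solid of revolution** if there is a finite-dimensional subspace $E$, its axis, such that $UK=K$ for every orthogonal map $U$ fixing $E$ pointwise. It is **round** if it is a limit, in the Hausdorff distance $d_H$, of bounded closed convex solids of revolution.

Round sets are bounded. Balls and compact convex sets are round, and so is the sum of a ball and a compact convex set.

**Lemma 2.1:** *A round set has the following property.*

**(P)** *Every bounded sequence has a subsequence $(z_n)$ such that $Pz_n-\lambda z_n$ converges in norm for some $\lambda\in[0,1]$.*

**Proof:** Let $L$ be a solid of revolution with axis $E$, and let $z^\perp$ be the component of $z$ orthogonal to $E$. The map $P_L$ commutes with the reflections in $E+\mathbb Rz$ and in $E$. The first reflection gives $P_Lz=e+\lambda(z)z^\perp$ with $e\in E$. The second gives $P_L(z-2z^\perp)=e-\lambda(z)z^\perp$. Since $P_L$ is monotone and nonexpansive, we may take $0\le\lambda(z)\le1$. Thus $P_Lz-\lambda(z)z\in E$, and $L$ has property (P).

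For two closed convex sets, adding the inequalities that characterize their projections gives
$$\|P_Kz-P_Lz\|^2\le d_H(K,L)\,\big(\operatorname{dist}(z,K)+\operatorname{dist}(z,L)\big). \tag{2.2}$$
Let solids of revolution $L_j$ converge to $K$. By a diagonal argument, a bounded sequence has a subsequence along which $P_{L_j}z_n-\lambda_jz_n$ converges for every $j$. We may assume $\lambda_j\to\lambda$. By (2.2), the sequence $Pz_n-\lambda z_n$ is a uniform limit of convergent sequences, so it converges. ∎

## 3. EXISTENCE THEORY

We first dispose of the unbounded sets.

**Theorem 3.1:** *If $K$ is unbounded and $K\ne H$, then $K$ is not solvable.*

**Proof:** Choose $p\in K$, a unit vector $n\in N_K(p)$, and $v_k\in K$ with $\|v_k\|\to\infty$. Put $d_k=(v_k-p)/\|v_k-p\|$, and let $b_k$ be its component orthogonal to $n$.

We can arrange that $\|b_k\|\ge\beta>0$ for all $k$. If no subsequence has this property, then $d_k\to-n$. In that case any other unit normal $n'$ of $K$ satisfies $\langle n,n'\rangle\ge0$, so it is not parallel to $n$ and can replace $n$. If there is no other unit normal, then $K$ is a half-space and we take $v_k-p\perp n$.

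After a translation, $p=0$. Passing to a subsequence, first to a weakly convergent one, we may assume $\langle b_k,b_l\rangle\ge-\beta^2/2$ for all $k,l$. Each point $y$ of a segment $[d_k,d_l]$ then has a component of norm at least $\beta/2$ orthogonal to $n$. Hence there is $\epsilon\in(0,1/3]$ such that
$$\tfrac12\big\|n-y/\|y\|\big\|\le1-3\epsilon\quad\text{for all such }y.$$

Put $\Lambda=5/\epsilon$ and $Q=\exp(8/(\beta\epsilon))$, and pass to a subsequence with $\|v_k\|\ge2\Lambda Q^k/\beta$. For $Q^{k-1}\le s\le Q^k$, let $y(s)$ move from $d_k$ to $d_{k+1}$, affinely in $\log s$. Put $d(s)=y(s)/\|y(s)\|$. Then $\|d'(s)\|\le\epsilon/(2s)$ almost everywhere, and by convexity $\Lambda s\,d(s)\in K$ for all $s\ge1$.

With $s=1+\|u\|$ and $d=d(s)$, define
$$g(u)=u+\tfrac12\langle u,d-n\rangle n,\qquad Tu=u+\tfrac12\langle u,n-d\rangle d-\epsilon sd .$$
Differentiation along lines shows that $g-I$ and $T-I$ have Lipschitz constants at most
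$$1-3\epsilon+\tfrac34\epsilon+\epsilon+\tfrac12\epsilon^2\le1-\epsilon.$$
So $g$ and $T$ are admissible. Moreover $\|g(u)\|\le2s$, $\|Tu\|\le2s$, and
$$\langle Tu,d\rangle=\langle g(u),n\rangle-\epsilon s.$$
If $g(u)\in K$, then $\langle g(u),n\rangle\le0$, and therefore
$$\langle Tu,\Lambda sd-g(u)\rangle\le-\Lambda\epsilon s^2+4s^2<0.$$
Thus (2.1) has no solution. ∎

**Remark 3.1:** In particular, on every closed convex cone other than $\{0\}$ and $H$, the general complementarity problem of [14] is unsolvable for some admissible pair.

**Theorem 3.2:** *A bounded set with property (P) is well posed. In particular, every round set is well posed.*

**Proof:** The operators $A=g^{-1}$ and $B(y)=-T^{-1}(-y)$ are admissible, with a common monotonicity constant $\alpha$. Put
$$\Phi(z)=A(Pz)+B(z-Pz).$$
If $\Phi(z)=0$, then $u=A(Pz)$ satisfies $g(u)=Pz$ and $-Tu=z-Pz$, so it solves (2.1). Since $K$ is bounded, $\Phi-B$ is bounded. Hence
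$$\langle\Phi(z),z\rangle\ge\alpha\|z\|^2-C\|z\|. \tag{3.1}$$

We claim that if $z_n\rightharpoonup z$ and $\langle\Phi(z_n),z_n-z\rangle\to0$, then a subsequence converges to $z$ in norm. Put $h_n=z_n-z$. By (P), along a subsequence,
$$Pz_n=p+\lambda h_n+o(1),\qquad z_n-Pz_n=q+(1-\lambda)h_n+o(1)$$
for fixed $p,q\in H$. Since $h_n\rightharpoonup0$,
$$\begin{aligned}\langle\Phi(z_n),h_n\rangle&=\langle A(p+\lambda h_n)-A(p),h_n\rangle+\langle B(q+(1-\lambda)h_n)-B(q),h_n\rangle+o(1)\\&\ge\alpha\|h_n\|^2+o(1).\end{aligned}$$
This proves the claim.

**Existence:** Let $H_n$ be increasing finite-dimensional subspaces with dense union. By (3.1) and Brouwer's theorem, there is a bounded sequence $z_n\in H_n$ with $\Phi(z_n)\perp H_n$. We may assume $z_n\rightharpoonup z$. Then
$$\langle\Phi(z_n),z_n-z\rangle=\langle\Phi(z_n),P_{H_n}z-z\rangle\to0.$$
By the claim, a subsequence converges to $z$, and so $\Phi(z)=0$.

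**Compactness:** Let $r(u_n)\to0$ and put $z_n=g(u_n)-Tu_n$. Then $A(Pz_n)=u_n+o(1)$ and $B(z_n-Pz_n)=-u_n+o(1)$, so $\Phi(z_n)\to0$. By (3.1) and the claim, $(z_n)$ has a convergent subsequence. Hence so does $(u_n)$. ∎

The next theorem produces solvable sets that need not be round.

**Theorem 3.3:** *Let $(D_s)_{s\in S}$ be a locally finite family of closed subsets of $H$. Suppose that a nonempty closed convex set $K_A$ is given for $A=S$ and for every finite $A\subset S$, and that*

- (i) *$K_A$ is round when $A$ is finite;*
- (ii) *$K_A$ and $K_{A'}$ coincide outside $\bigcup_{s\in A\triangle A'}D_s$;*
- (iii) *there is no infinite sequence of distinct indices $s_k$ with $D_{s_k}\cap D_{s_{k+1}}\ne\emptyset$ for all $k$.*

*Then $K_S$ is solvable.*

**Proof:** Fix an admissible pair, and let $Z(A)$ be the image under $g$ of the solution set for $K_A$. For finite $A$ it is nonempty and compact, by Theorem 3.2. The union in (ii) is closed, and normal cones are determined locally. Therefore
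$$Z(A)\text{ and }Z(A')\text{ coincide outside }\bigcup_{s\in A\triangle A'}D_s. \tag{3.2}$$
Define $A_0=\emptyset$ and
$$A_{k+1}=A_k\cup\{s:\ D_s\cap Z(A_k)\ne\emptyset\}.$$
These sets are finite, because a compact set meets only finitely many $D_s$. If $A_{k+1}=A_k$ for some $k$, then $Z(A_k)\subset Z(S)$ by (3.2), and we are done.

Otherwise the layers $L_k=A_{k+1}\setminus A_k$ are finite, nonempty and disjoint. Let $s\in L_{k+1}$ and choose $x\in D_s\cap Z(A_{k+1})$. Since $s\notin A_{k+1}$, we have $x\notin Z(A_k)$. By (3.2), $x\in D_t$ for some $t\in L_k$. König's lemma now gives indices $s_k\in L_k$ with $D_{s_k}\cap D_{s_{k+1}}\ne\emptyset$ for all $k$, contrary to (iii). ∎

## 4. SENSITIVITY ANALYSIS

We now show that roundness is exactly what stability requires. Two lemmas are needed.

**Lemma 4.1:** *If $K$ does not have property (P), then for some admissible pair of affine operators the solution set of (2.1) is not compact.*

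**Proof:** Let $(z_n)$ violate (P). Put $x_n=Pz_n$ and $y_n=z_n-x_n\in N_K(x_n)$. Passing to a subsequence, we have $x_n=p+a_n$ and $y_n=q+b_n$, where $a_n$ and $b_n$ tend weakly to zero and
$$\|a_n\|\to a,\qquad\|b_n\|\to b,\qquad\langle a_n,b_n\rangle\to c.$$
Here $a>0$, $b>0$ and $c<ab$. Otherwise $Pz_n-\lambda z_n$ would converge with $\lambda=0$, $1$ or $a/(a+b)$, respectively.

Put $u_n=a_n/a-b_n/b$. Then $\|u_n\|^2$, $\langle a_n,u_n\rangle$ and $\langle-b_n,u_n\rangle$ have positive limits. By weak convergence, we can pass to a subsequence for which
$$\sum_{m\ne n}\big(|\langle a_m,a_n\rangle|+|\langle a_m,b_n\rangle|+|\langle b_m,b_n\rangle|\big)$$
is as small as we please. Expanding the inner products, we find $\kappa,C>0$ such that for all finitely supported $(t_n)$ the following hold. The vectors $\sum t_nu_n$, $\sum t_na_n$ and $\sum t_nb_n$ have squared norms at most $C\sum t_n^2$. The inner products of $\sum t_nu_n$ with itself, with $\sum t_na_n$ and with $-\sum t_nb_n$ are at least $\kappa\sum t_n^2$.

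Consequently $L_1u_n=a_n$ and $L_2u_n=-b_n$ define bounded linear maps from $V=\overline{\operatorname{span}}\{u_n\}$ to $H$, and $\langle L_iu,u\rangle\ge(\kappa/C)\|u\|^2$ on $V$. For large $\mu$, the operators
$$g=p+L_1P_V+\mu(I-P_V),\qquad T=-q+L_2P_V+\mu(I-P_V)$$
are admissible. Since $g(u_n)=x_n$ and $Tu_n=-y_n$, every $u_n$ solves (2.1). But $u_n\rightharpoonup0$ while $\|u_n\|$ has a positive limit, so no subsequence converges in norm. ∎

**Lemma 4.2:** *A bounded set with property (P) is round.*

**Proof:** In finite dimensions we take the axis to be $H$. So let $H$ be infinite-dimensional, let $K$ lie in the ball $\|z\|\le R$, and let $\epsilon>0$. There is a finite-dimensional subspace $E$ with
$$\operatorname{dist}(Pz,E+\mathbb Rz)\le\epsilon\quad\text{whenever }\|z\|\le R. \tag{4.1}$$
Otherwise we could choose $z_n$ inductively, violating (4.1) for the span of all earlier $z_m$ and $Pz_m$. For every $\lambda$, the points $Pz_n-\lambda z_n$ would then be more than $\epsilon$ apart, contrary to (P).

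Let $z\in K$, and let $U$ be an orthogonal map fixing $E$ pointwise. Join $z$ to $Uz$ by a circular arc $z(t)$, of length at most $\pi R$, along which the norm and the $E$-component are constant. Its tangent is orthogonal to $E+\mathbb Rz(t)$. The gradient of $\frac12\operatorname{dist}(\cdot,K)^2$ is $I-P$, so (4.1) gives
$$\tfrac12\operatorname{dist}(Uz,K)^2\le\pi R\epsilon.$$
The closed convex hull of all the sets $UK$ is therefore a solid of revolution within distance $\sqrt{2\pi R\epsilon}$ of $K$. ∎

**Theorem 4.1:** *For a nonempty closed convex set $K\ne H$, the following are equivalent:*

- (a) *$K$ is well posed;*
- (b) *the solution set of (2.1) is nonempty and compact for every admissible pair;*
- (c) *$K$ is bounded and has property (P);*
- (d) *$K$ is round.*

*If $H$ is finite-dimensional, then $K$ is solvable if and only if it is compact.*

**Proof:** Clearly (a) implies (b). Theorem 3.1 and Lemma 4.1 show that (b) implies (c). Lemma 4.2 shows that (c) implies (d), and Theorem 3.2 that (d) implies (a). The last assertion follows from Theorems 3.1 and 3.2. ∎

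**Remark 4.1:** Let $K$ be round and let closed convex sets $K_n$ tend to $K$ in the Hausdorff distance. Let admissible pairs $(T_n,g_n)$, with common constants, tend to $(T,g)$ uniformly on bounded sets. Any solutions $u_n$ of the perturbed problems are bounded, and $r(u_n)\to0$ by (2.2). Hence a subsequence converges to a solution of (2.1).

**Remark 4.2:** The two-obstacle set $\{|v|\le1\}$ in $L^2(0,1)$ is not well posed. Property (P) fails for the Rademacher functions multiplied by $2$ on $(0,\frac12)$ and by $1$ on $(\frac12,1)$.

## 5. SOLVABILITY AND WELL-FOUNDED TREES

In this section $H$ is infinite-dimensional. Let $\mathcal S$ be the set of finite sequences of natural numbers. A **tree** is a nonempty subset of $\mathcal S$ closed under taking initial segments. It is **well-founded** if it has no infinite branch. We write $s^-$ for the parent of $s$, and give the empty sequence an extra symbol $*$ as its parent.

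Let $X=\ell^2(\mathcal S\cup\{*\})$, with orthonormal basis $(e_s)$, and let $Y=X^4$. We identify $H$ with $Y\oplus\mathbb R$, and $X$ with the first factor of $Y$. For $s\in\mathcal S$ put
$$c_s=2e_s+e_{s^-}\in X,\qquad w_s=(0,0,e_s,0)\in Y.$$
Then $\|c_s\|^2=5$. For $s\ne t$, the product $\langle c_s,c_t\rangle$ is $2$ for a parent and child, $1$ for siblings, and $0$ otherwise. Thus $\|c_s-c_t\|=\sqrt6$ for a parent and child, and $\|c_s-c_t\|\ge\sqrt8$ in all other cases.

Let $B_s\subset Y$ be the closed ball with centre $c_s$ and radius $1.4$. Since $2.82<\sqrt8$, a ball of radius $0.01$ meets at most two of the $B_s$. If it meets two, their indices are parent and child.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1.3]$ and to $0$ on $[1.4,\infty)$. For $S\subset\mathcal S$ and $x=(x_1,x_2,x_3,x_4)\in Y$, put
$$\theta_s(x)=\chi(\|x-c_s\|),\qquad\psi_S(x)=\sum_{s\in S}\theta_s(x)\langle x,w_s\rangle,\qquad\Pi_S(x)=\sum_{s\in S}\theta_s(x)e_s.$$
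There are constants $C_0,C_1>0$, depending only on $\chi$, such that
$$\|\psi_S''(x)\|\le C_0,\qquad\|\nabla\psi_S(x)-(0,0,\Pi_S(x),0)\|\le C_1\|x_3\|. \tag{5.1}$$
Fix $0<\epsilon\le1/(2C_0)$ and define
$$f_S(x)=\tfrac12\|x\|^2+\epsilon\psi_S(x),\qquad K_S=\{(x,\tau)\in H:\ f_S(x)\le\tau\le18\}.$$
The function $f_S$ is strongly convex, and it equals $\frac12\|x\|^2$ near $0$ and for $\|x\|\ge4$. Hence $K_S$ is a closed convex set with nonempty interior. On it we have $\|x\|\le6$ and $0\le\tau\le18$, and $f_S(x)=18$ only when $\|x\|=6$.

The first lemma uses an infinite branch to displace every point of $Y$.

**Lemma 5.1:** *If the tree $S$ has an infinite branch, there is a Lipschitz map $R:X\to X$ with $\|R(0)\|=\sqrt5$ and*
$$\|x-R(\Pi_S(x))\|\ge1/20\quad\text{for all }x\in Y.$$

**Proof:** Write $e_j,c_j,\theta_j$, $j\ge0$, for the objects attached to the nodes of the branch. Let $\gamma$ be the polygonal path with $\gamma(j)=c_j$, affine between consecutive integers and equal to $c_0$ on $(-\infty,0]$. Consider the union of squares
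$$\mathcal F=\{v=\lambda e_j+\mu e_{j+1}:\ j\ge0,\ 0\le\lambda,\mu\le1\}.$$
On $\mathcal F$ put $m=\max(\lambda,\mu)$ and, if $v\ne0$, $t=j+\mu/(\lambda+\mu)$. These definitions agree on common edges. Set $R(0)=c_0$ and
$$R(v)=\begin{cases}c_0+2m\,\big(\gamma(t-3)-c_0\big),&0<m\le\frac12,\\[2pt]\gamma\big(t-3+12(m-\tfrac12)\big),&\frac12\le m\le1.\end{cases}$$
The path $\gamma$ is bounded and Lipschitz, and $\|\nabla t\|\le1/m$. So $R$ is Lipschitz on each square, uniformly in $j$. Two points $v,v'\in\mathcal F$ can be joined in $\mathcal F$, through a common edge or through $0$, by a path of length at most $\sqrt3\|v-v'\|$. Hence $R$ is Lipschitz on $\mathcal F$.

By Kirszbraun's theorem, $R$ extends to a Lipschitz map on the closed span of the $e_j$. We compose this extension with the orthogonal projection onto that span. Then $R(\Pi_S(x))=R(v)$, where $v=\sum_j\theta_j(x)e_j\in\mathcal F$.

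Suppose that $\|x-R(v)\|<1/20$. We use two observations.

1. If $R(v)$ lies on $\gamma$, then $m=1$. Indeed, $x$ is then within $\sqrt6/2+1/20<1.3$ of some $c_j$.
2. If $\theta_j(x)>0$, then $R(v)$ is not a convex combination of points $c_i$ with $|i-j|\ge2$. Such a combination is orthogonal to $c_j$, so its distance from $c_j$ is at least $\sqrt5>1.4+1/20$.

If $m=0$, then $R(v)=c_0$, contrary to the first observation. So there is $j$ with $\theta_j(x)>0$, and then $|j-t|<1$.

If $m=1$, then $R(v)=\gamma(t+3)$ is a convex combination of points $c_i$ with $i\ge j+2$. This contradicts the second observation.

If $m<1$, the first observation forces $m<\frac12$ and $t>3$. Then $R(v)$ lies between $c_0$ and $\gamma(t-3)$, so it is a convex combination of points $c_i$ with $i\le j-2$. This again contradicts the second observation. ∎

The map $R$ has no monotonicity. The next lemma builds it into an operator that is strongly monotone up to the skew isometry
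$$Jx=(-x_4,-x_3,x_2,x_1).$$

**Lemma 5.2:** *If the tree $S$ has an infinite branch, there are a Lipschitz map $\Xi:Y\to Y$ and numbers $\nu,\eta_0>0$ such that $\|\Xi(0)\|=\sqrt5\,\nu$ and, for all $x,x'\in Y$,*
$$\langle\Xi(x)-\Xi(x'),J(x-x')\rangle\ge\tfrac\nu2\|x-x'\|^2, \tag{5.2}$$
$$\|\Xi(x)-\nabla\psi_S(x)\|\ge\eta_0. \tag{5.3}$$

**Proof:** Let $L\ge1$ be a Lipschitz constant of $R$. Put $\delta=1/40$, $\nu=\delta/L^2$, $M=C_1+1$, and
$$\Xi(x)=\Big(-Mx_4,\ -Mx_3,\ x_2/\delta,\ \nu\big(x_1-R(x_2/\delta)\big)\Big).$$
With $h=x-x'$, the left side of (5.2) is at least
$$M\|h_4\|^2+M\|h_3\|^2+\frac{\|h_2\|^2}{\delta}+\nu\|h_1\|^2-\frac{\nu L}{\delta}\|h_1\|\,\|h_2\|.$$
The subtracted term is at most $\frac\nu2\|h_1\|^2+\frac1{2\delta}\|h_2\|^2$. This proves (5.2).

Suppose that $\|\Xi(x)-\nabla\psi_S(x)\|\le\eta$. The second component and (5.1) give $M\|x_3\|\le C_1\|x_3\|+\eta$, so $\|x_3\|\le\eta$. By (5.1) again,
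$$\|\Xi(x)-(0,0,\Pi_S(x),0)\|\le M\eta.$$
The other three components now give
$$\|x_4\|\le\eta,\qquad\|x_2/\delta-\Pi_S(x)\|\le M\eta,\qquad\|x_1-R(x_2/\delta)\|\le M\eta/\nu.$$
Since $\|\Pi_S(x)\|\le\sqrt2$, it follows that
$$\|x-R(\Pi_S(x))\|\le\sqrt2/40+C\eta,$$
with $C$ independent of $x$. For small $\eta$ this contradicts Lemma 5.1, and (5.3) follows. ∎

We come to the main result.

**Theorem 5.1:** *Let $S$ be a tree.*

- (a) *$K_S$ is well posed if and only if $S$ is finite.*
- (b) *If $S$ is well-founded, then $K_S$ is solvable.*
- (c) *If $S$ has an infinite branch, then $K_S$ is not even approximately solvable.*

**Proof:** (a) For any finite $A\subset\mathcal S$, the set $K_A$ is a solid of revolution. Its axis is spanned by $(0,1)$ and the vectors $c_s,w_s$ with $s\in A$. So Theorem 3.2 applies.

For $s\in S$ we have $f_S(c_s)=\frac52$ and $\nabla f_S(c_s)=c_s+\epsilon w_s$. Hence the point $z_s=(2c_s+\epsilon w_s,\frac32)$ projects to $(c_s,\frac52)$. The $Y$-component of $Pz_s-\lambda z_s$ is
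$$(1-2\lambda)c_s-\lambda\epsilon w_s.$$
For no $\lambda$ does this converge along a sequence of distinct nodes. Thus (P) fails when $S$ is infinite, and Theorem 4.1 applies.

(b) We use Theorem 3.3 with $D_s=B_s\times\mathbb R$. Local finiteness and conditions (i) and (ii) are clear. In a sequence violating (iii), each step would go to a parent or to a child. Only finitely many consecutive steps can go to a parent. Once a step goes to a child, all later steps do, because the nodes are distinct. So $S$ would have an infinite branch.

(c) Take $\Xi$ from Lemma 5.2. For small $\sigma,\eta>0$ define
$$F(x,\tau)=\big(-x-\epsilon\Xi(x),\ 1+\eta\tau\big),\qquad G(x,\tau)=(\sigma x-Jx,\ \tau),$$
and put $g=G^{-1}$ and $T=F\circ g$. The linear map $G$ is admissible, and hence so is $g$. Let $L_\Xi$ be a Lipschitz constant of $\Xi$. For $\xi=(x,\tau)$ and $\xi'=(x',\tau')$, inequality (5.2) gives
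$$\langle F\xi-F\xi',G\xi-G\xi'\rangle\ge\big(\tfrac12\epsilon\nu-\sigma(1+\epsilon L_\Xi)\big)\|x-x'\|^2+\eta|\tau-\tau'|^2.$$
Thus $T$ is admissible when $\sigma$ is small.

We claim that, when $\eta$ is small,
$$\|F\xi+y\|>\eta\quad\text{for all }\xi\in K_S\text{ and }y\in N_{K_S}(\xi). \tag{5.4}$$
Since Slater's condition holds, every normal at $\xi=(x,\tau)$ has the form
$$y=t\,(\nabla f_S(x),-1)+t'(0,1),\qquad t,t'\ge0,$$
where $t=0$ unless $\tau=f_S(x)$, and $t'=0$ unless $\tau=18$. If (5.4) fails at $\xi$ and $y$, then
$$|t-t'-1|\le19\eta,\qquad\|t\nabla f_S(x)-x-\epsilon\Xi(x)\|\le\eta. \tag{5.5}$$
In particular $t>0$ and $\tau=f_S(x)$.

Suppose first that $\tau<18$. Then $t'=0$. Since $\|\nabla f_S(x)\|\le\frac32\|x\|\le9$, we get from (5.5)
$$\epsilon\|\nabla\psi_S(x)-\Xi(x)\|\le\eta+9\cdot19\eta.$$
For small $\eta$ this contradicts (5.3).

Suppose next that $\tau=18$. Then $\|x\|=6$ and $\nabla f_S(x)=x$. Pairing the vector in (5.5) with $Jx$ gives $\epsilon\langle\Xi(x),Jx\rangle\le6\eta$. On the other hand, (5.2) gives
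$$\langle\Xi(x),Jx\rangle\ge(18-6\sqrt5)\,\nu>4\nu.$$
For small $\eta$ this is again impossible, and (5.4) is proved.

Finally, let $u\in H$ and put $z=g(u)-Tu$, $\xi=Pz$ and $y=z-Pz$. Then $\|\xi-g(u)\|=\|y+Tu\|=r(u)$. If $L_F$ is a Lipschitz constant of $F$, then (5.4) yields
$$\eta<\|F\xi+y\|\le(1+L_F)\,r(u).$$
Hence $\inf r>0$. ∎

To draw the consequence, give the nonempty closed convex subsets of $H$ the Effros Borel structure. It is generated by the functions $K\mapsto\operatorname{dist}(z,K)$, and it is standard [8, Section 12.C]. Boundedness, compactness and the existence of interior points are examples of Borel conditions. We use the classical theorem that the well-founded trees form a complete coanalytic subset of the space of trees, which is therefore not analytic [8, Sections 27.A and 32.B].

**Theorem 5.2:** *Let $H$ be separable and infinite-dimensional. The family of solvable sets is not analytic, and in particular not Borel. This remains true within the class of bounded sets with nonempty interior. The family of approximately solvable sets is complete coanalytic.*

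**Proof:** Let $Q$ be a countable dense subset of $H$. The number $\operatorname{dist}(z,K_S)$ is the infimum of $\|z-(x,\tau)\|$ over those $(x,\tau)\in Q$ with $f_S(x)<\tau<18$. For fixed $(x,\tau)$, this condition depends on the membership in $S$ of at most two nodes. So $S\mapsto K_S$ is a Borel map. By Theorem 5.1, the inverse image of either family is exactly the set of well-founded trees. This proves everything except that the second family is coanalytic.

Consider the admissible pairs with monotonicity constant $1/k$ and Lipschitz constant $k$. Identified with their restrictions to $Q$, they form a closed subset of the Polish space $(H\times H)^Q$. The point $P_Kz$ is a Borel function of $(K,z)$, because $z-P_Kz$ is the gradient of $\frac12\operatorname{dist}(z,K)^2$. Hence the condition that $r(u)\ge1/k$ for all $u\in Q$ is Borel in $(K,T,g)$. Projecting to the variable $K$ and taking the union over $k$, we see that the sets which are not approximately solvable form an analytic family. ∎

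**Remark 5.1:** Every Borel condition on $K$ that is sufficient for solvability therefore misses one of the solvable bodies $K_S$. Every Borel condition that is necessary for solvability is satisfied by some $K_S$ on which the residual of an admissible pair is bounded away from zero.

**Remark 5.2:** We have not determined whether every approximately solvable set is solvable. By Theorem 5.1, the two properties coincide for the bodies $K_S$.

## REFERENCES

[1] A. Amini-Harandi and S. László, "Applications of general variational inequalities to coincidence point results", arXiv:1310.7636.

[2] P.K. Anh, T.N. Hai and N.V. Manh, "Regularized neural network for general variational inequalities involving monotone couples of operators in Hilbert spaces", arXiv:2412.19054.

[3] B. Bossard, "A coding of separable Banach spaces. Analytic and coanalytic families of Banach spaces", *Fund. Math.* **172**, (2002), pp. 117-152.

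[4] F.E. Browder, "Fixed point theory and nonlinear problems", *Bull. Amer. Math. Soc.* **9**, (1983), pp. 1-39.

[5] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Math.* **115**, (1966), pp. 271-310.

[6] G. Isac and M.G. Cojocaru, "Functions without exceptional family of elements and the solvability of variational inequalities on unbounded sets", *Topol. Methods Nonlinear Anal.* **20**, (2002), pp. 375-391.

[7] S. Kakutani, "Topological properties of the unit sphere of a Hilbert space", *Proc. Imp. Acad. Tokyo* **19**, (1943), pp. 269-271.

[8] A.S. Kechris, "*Classical Descriptive Set Theory*", Springer, New York (1995).

[9] V.L. Klee, "Some topological properties of convex sets", *Trans. Amer. Math. Soc.* **78**, (1955), pp. 30-45.

[10] B.K. Le, Z. Mazgouri and M. Théra, "Monotonicity of pairs of operators and generalized inertial proximal method", arXiv:2601.12738.

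[11] P.K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact", *Proc. Amer. Math. Soc.* **93**, (1985), pp. 633-639.

[12] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Math. J.* **29**, (1962), pp. 341-346.

[13] M.A. Noor, "General variational inequalities", *Appl. Math. Lett.* **1**, (1988), pp. 119-122.

[14] M.A. Noor, "General algorithm and sensitivity analysis for variational inequalities", *J. Appl. Math. Stochastic Anal.* **5**, (1992).

[15] M.A. Noor, K.I. Noor and M.Th. Rassias, "New trends in general variational inequalities", arXiv:2009.11079.

[16] J.-S. Pang and J.-C. Yao, "On a generalization of a normal map and equation", *SIAM J. Control Optim.* **33**, (1995), pp. 168-184.
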